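# Trainable Surrogates for Learning-to-Defer with Advice: Separation Is Free, Compression Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-to-Defer with advice selects one of $J$ experts and one of $K+1$ advice actions. A consistent surrogate is obtained by scoring all $J(K+1)$ pairs. We ask how much of this table a trainable system can do without, allowing non-convex losses. First, for any pipeline of sequential heads, we determine exactly which earlier choices each head must read. If it reads them, a convex consistent surrogate exists. If it does not, every consistent surrogate has a spurious valley. Our main result concerns the number of parameters. On $M$ inputs, every polynomially smooth model and loss needs $MJ(K+1)$ parameters, up to a logarithmic factor, for all its approximate second-order stationary points to be close to Bayes-optimal. Below this threshold, the usual cost-weighted losses have such points with excess risk tending to one. The bound holds for arbitrary architectures and decoders, although one number per input can represent every policy. The proof rests on a comparison principle for spectrahedra.

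## 1. Introduction

Systems built around language models choose a model, a retriever and often several tools for each request. Learning-to-Defer (L2D) studies the choice of model (Madras et al., 2018; Mozannar & Sontag, 2020). Montreuil et al. (2026) add the choice of advice. They show that a family of separated router/query surrogates is inconsistent, and that a surrogate over all $n=J(K+1)$ expert–advice pairs is consistent. They conclude that learning has to take place on the composite action space.

That conclusion matters because the composite space grows multiplicatively. It has not been established beyond one family of losses, and the same paper uses a low-rank score model to avoid a separate parameter vector for each pair. Consistency alone cannot justify it: the expected cost of a softmax policy is consistent under almost any factorization. The question is therefore about optimization. *How small can a consistent system be if local search is to train it?*

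A system can be made smaller in two ways. Later heads can forget earlier choices, as when all experts share one query head. Alternatively, the scores can be computed from few parameters. The second option has a real chance of working. A model with $J+K$ parameters has too few gradient coordinates to sense $JK$ costs, but its Hessian has enough entries. Negative curvature might therefore reveal every overlooked pair, as it does in low-rank matrix problems. We show that it cannot.

**Contributions.**

– We characterize the conditioning that sequential heads need (Section 4.2, Theorem 2). Expert-conditional query heads admit a convex surrogate with a linear excess-risk bound. Merging the heads of any two experts makes every consistent surrogate have a spurious valley.

– We find the exact minimum size of each head. For the best order of decisions, the total is exponential in the treewidth of the cost interactions (Corollary 3).

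– We prove that smooth learners need a number of parameters nearly linear in the number of input–expert–advice triples (Section 4.4, Theorem 6, Corollary 7). This order is optimal up to a logarithm. Under a non-degeneracy condition, the failures are strict local minima and occur on an open set of cost tables.

– We prove the geometric fact behind this bound. A linear matrix inequality that holds with slack on many tables with small entries also holds on a table with many large entries (Section 4.5, Lemma 8).

## 2. Related Work

Consistent surrogates for L2D were developed by Mozannar & Sontag (2020) and Mao et al. (2023), among others. Laha et al. (2025) characterize consistent product surrogates for sequential treatment decisions and rule out a class of smooth concave ones. Our convex construction combines known tools: the sequence form (Koller et al., 1996), marginal polytopes (Wainwright & Jordan, 2008) and polyhedral embeddings (Finocchiaro et al., 2019). The conditioning sets come from variable elimination (Bertelè & Brioschi, 1972), and Ding et al. (2025) use them as a sufficient condition for optimality in multi-agent control. We show that they are necessary for every continuous surrogate.

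Lower bounds on prediction dimension (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021) assume convexity, so they apply neither to product losses nor to learned embeddings. Results on non-convex landscapes usually fix the loss. Christof (2021) constructs saddle points and spurious minima for the squared loss, and O'Carroll et al. (2022) construct spurious minima for the Burer–Monteiro factorization. For a general loss, one can count the entries of the gradient and Hessian, as in Kuiper's (1970) bound for tight immersions. That argument gives only order $\sqrt{Mn}$ parameters. We obtain order $Mn$ up to a logarithm.

The form of this statement, including its polynomial bounds and covering step, follows the law of robustness of Bubeck & Sellke (2021). Our comparison uses Lindeberg replacement and self-concordance (Nesterov & Nemirovskii, 1994), which Koehler & Sohn (2026) also combine for ellipsoid fitting. Arunachalam & Yao (2021) prove an invariance principle for regular positive spectrahedra. We need to handle arbitrary coefficient matrices and sets of exponentially small probability.

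## 3. Preliminaries

**Deferral with advice.** Let $\Pi=[J]\times\{0,\ldots,K\}$ and $n=|\Pi|$. Experts are fixed, so a training example reduces to an input $X$ and a vector $c\in[0,1]^\Pi$ of realized costs. A policy $\pi$ selects a pair from $X$ alone and has risk $\mathcal E_\ell(\pi)=\mathbb E[c_{\pi(X)}]$. The Bayes risk is

$$\mathcal E_\ell^\star=\mathbb E\Big[\min_{i\in\Pi}\mathbb E[c_i\mid X]\Big].$$

We place no restriction on the joint behavior of experts and advice.

**Surrogates.** A surrogate $\Phi(s,c)\ge0$ is continuous in a finite-dimensional score vector $s$, which a decoder maps to an action. Write $\mathcal E_\Phi$ for its risk and $\mathcal E_\Phi^\star$ for the infimum over measurable score functions. Each finitely supported law of $c$ gives a conditional risk $L(s)=\mathbb E[\Phi(s,c)]$.

**Definition 1** (Trainable surrogate). *A surrogate is consistent if, for every such law, every sequence with $L(s_k)\to\inf L$ eventually decodes to optimal actions. A spurious valley is a connected component of a set $\{L<r\}$ on which the infimum of $L$ exceeds $\inf L$. A surrogate is trainable if it is consistent and none of its conditional risks has a spurious valley.*

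This notion of valley follows Venturi et al. (2019). No continuous descent path leaves one, and convex functions have none.

## 4. Problem Formulation and Main Results

### 4.1. Sequential Heads

We allow $T$ successive decisions, so that $\Pi=\Pi_1\times\cdots\times\Pi_T$ with $n_t=|\Pi_t|\ge2$. A graph $G$ on $[T]$ records which decisions interact. Costs lie in the class $\mathcal C_G$ of functions $\Pi\to[0,1]$ that are sums of terms, each depending on a clique of $G$. Deferral with advice is the case where $T=2$ and $G$ is one edge.

**Architectures.** Head $t$ receives a summary $\sigma_t(i_{<t})$ of the earlier choices. Here $\sigma_t$ is any fixed map, with range $\Sigma_t$. The head has a score $s_t(z,b)$ for each $z\in\Sigma_t$ and $b\in\Pi_t$. Decoding is greedy, with smallest-index tie-breaking:

$$i_t=\arg\max_{b\in\Pi_t}s_t\big(\sigma_t(i_{<t}),b\big).$$

A surrogate may also use auxiliary scores that the decoder ignores.

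**Frontiers.** Let $C_t$ be the connected component of $t$ in the subgraph induced by $\{t,\ldots,T\}$. The *frontier* $B_t$ is the set of decisions $u<t$ adjacent to $C_t$.

### 4.2. Separation Is Free, Forgetting Is Not

Scores depend on the input, so every architecture can represent every policy. Architectures differ in whether they can be trained.

**Theorem 2** (Conditioning).

*(a) If $\sigma_t(i_{<t})$ determines $i_{B_t}$ for every $t$, there is a convex surrogate such that, for every distribution and every measurable score function $s$ with decoded policy $\pi_s$,*

$$\mathcal E_\ell(\pi_s)-\mathcal E_\ell^\star\le n\big(\mathcal E_\Phi(s)-\mathcal E_\Phi^\star\big).$$

*(b) If some $\sigma_t$ takes the same value on two distinct histories that agree outside $B_t$, no surrogate is trainable.*

**Corollary 3** (Exact size). *Suppose each head reads a subset of the earlier decisions. A trainable surrogate exists if and only if head $t$ reads all of $B_t$ for every $t$, and it can then be chosen convex.*

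*Even with arbitrary summaries, the minimum number of scores in head $t$ is exactly $n_t\prod_{u\in B_t}n_u$. If all $n_t=q$ and $G$ has treewidth $w$, the minimum total over all orders lies between $q^{w+1}$ and $Tq^{w+1}$.*

The proofs are in Appendix A.1. For $T=2$, a router with one query head per expert has a convex consistent surrogate. The inconsistency found by Montreuil et al. (2026) is therefore a property of their product losses, and the sequential architecture itself is sound. On the other hand, no two experts can share a query head. Expert-conditioning adds nothing to expressivity but is necessary for training.

### 4.3. Parametric Learners

Theorem 2 treats scores as free variables and fixes the decoder. We now remove both restrictions.

Fix $M$ equally likely inputs and let $N=Mn$. A *learner* has parameters $\theta\in\mathbb R^P$, a possibly randomized policy $\pi_\theta(i\mid x)$, and a loss $\Phi_\theta(x,c)\ge0$ that is $C^2$ in $\theta$. The loss includes the network and any regularizer. We assume no relation between the loss and the policy. Costs will lie in $\{0,1\}^\Pi$, and we normalize so that $\Phi_0(x,c)\le1$.

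**Definition 4** (Regularity). *Let $0<\delta\le1$ and $\kappa\ge\max\{2,1/\delta\}$. A learner is $(\delta,\kappa)$-regular if, for every $(x,c)$, on the ball $\|\theta\|\le4/\delta$, the gradient and Hessian of $\Phi_\theta(x,c)$ have norm at most $\kappa$ and the Hessian is $\kappa$-Lipschitz.*

Norms are Euclidean or operator norms. For example, a fixed-depth tanh or softplus network with bounded inputs and a log-softmax loss has $\kappa$ polynomial in $P$, $n$ and $1/\delta$.

**Tables.** A *table* is a point $g\in[0,1]^N$ with entries $g_{x,i}$. Define

$$\operatorname{val}(\theta;g)=\frac1M\sum_{x,i}\pi_\theta(i\mid x)g_{x,i},\qquad
\operatorname{val}^\star(g)=\frac1M\sum_x\max_i g_{x,i}.$$

A loss is *entrywise* if it is a sum of terms that each depend on at most one cost $c_i$. Each term may depend on all of $\theta$. Examples are product surrogates, cross-entropy with weights $1-c_i$, cost regression, and the expected cost of a randomized policy.

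We associate a distribution with $g$ as follows. Accuracy means one minus risk.

– *For an entrywise loss*, draw the costs independently with $\Pr(c_i=0\mid x)=g_{x,i}$. The policy has accuracy $\operatorname{val}(\theta;g)$, and the Bayes accuracy is $\operatorname{val}^\star(g)$.

– *For any other loss*, draw one pair $i$ uniformly and give it cost zero with probability $g_{x,i}$. All remaining costs are one. Both accuracies are then divided by $n$.

In either case, the surrogate risk $F(\theta;g)$ is affine in $g$.

**Definition 5** (Stationary points). *A point $\theta$ is $\delta$-stationary for $g$ if*

$$\|\nabla F(\theta;g)\|\le\delta,\qquad \nabla^2F(\theta;g)\succeq-\delta I.$$

*It is a sharp minimizer if $\|\theta\|\le4/\delta-1$, its gradient is zero, its Hessian is at least $I/\kappa$, and*

$$\operatorname{TV}\big(\pi_{\theta'}(\cdot\mid x),\pi_\theta(\cdot\mid x)\big)\le\kappa\|\theta'-\theta\|$$

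*for every $x$ and every $\theta'$ within distance $1/\kappa$.*

Approximate second-order stationarity is the standard guarantee for perturbed gradient descent (Jin et al., 2017). The condition on the policy covers softmax sampling from Lipschitz scores, and argmax decoding with an inverse-polynomial margin.

### 4.4. Compression Fails for Every Smooth Surrogate

**Theorem 6** (Parameter lower bound). *There is an absolute constant $c_0>0$ with the following property. Let $0<\alpha\le\eta\le1/4$. Consider a $(\delta,\kappa)$-regular learner with $\kappa\ge1/\alpha$ and*

$$P\log\kappa+\frac M\alpha\;\le\;c_0\,\frac{\alpha^2\eta^3}{\log(1/\alpha)}\,Mn. \tag{1}$$

*(i) There are a table $y$ and a point $\theta$ that is $\delta$-stationary for $y$ such that*

$$\operatorname{val}(\theta;y)\le\alpha,\qquad \operatorname{val}^\star(y)\ge1-\eta. \tag{2}$$

*(ii) Suppose that at least half of the tables in $[\alpha/5,3\alpha/5]^N$, by volume, have a sharp minimizer. Then, for every $y$ in a nonempty open set, (2) holds at a local minimizer of $F(\cdot;y)$ whose Hessian is at least $I/(2\kappa)$.*

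**Corollary 7** (The threshold). *Consider regular learners with $n\to\infty$ and $P\log\kappa=o(Mn)$. For every loss, some distribution has a $\delta$-stationary point whose accuracy is a vanishing fraction of the Bayes accuracy. For entrywise losses, its excess risk tends to one.*

*Conversely, there is a convex entrywise learner with $P=Mn$, $\delta=N^{-3}$ and $\kappa=10N^3$ whose $\delta$-stationary points all have excess risk at most $N^{-2}$.*

The proofs are in Appendices A.3 and A.4.

**Capacity is not the obstruction.** Every deterministic policy can be encoded by $M$ numbers. A learner with $M\ll P\ll Mn/\log\kappa$ may therefore contain the Bayes policy, and all its global minimizers may be Bayes-optimal. It still has bad stationary points. Removing them requires over-parameterization by nearly the full factor $J(K+1)$.

**Low-rank score models.** The model of Montreuil et al. (2026) uses a latent code of dimension $d_z$ together with learned expert and advice embeddings. Give each input a free code. Then

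$$P=Md_z+(2J+K+1)d_z+J+K+1,$$

which is at most $4Md_z$ once $M\ge J+K+1$. Corollary 7 applies whenever $d_z\log\kappa=o(JK)$, whatever regular loss and decoder are used.

**The bad points are trained models.** In the proof of part (i), the bad point can be chosen among the $\delta/2$-stationary points, within the regularity ball, that any training procedure returns on other tables. The model is fitted when all pairs are poor. The table then changes so that most inputs have an excellent pair, and the old parameters still pass both stationarity tests.

### 4.5. Why Curvature Cannot Help

At a fixed $\theta$, the tables for which $\theta$ is stationary form a spectrahedron, that is, the solution set of a linear matrix inequality. A covering argument gives one $\theta$ whose spectrahedron contains a $\kappa^{-O(P)}$ fraction of a cube of poor tables. The next lemma shows that such a spectrahedron extends far outside that cube.

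**Lemma 8** (Comparison for spectrahedra). *Let $0<m\le1/16$ and $m\le\eta\le1/4$. Let $A$ be an affine map into symmetric matrices with $A(y)\preceq I$ on $[0,1]^N$. Suppose that $A\succ0$ and $\det A\ge e^{-L}$ on a closed convex set $S\subseteq[m,3m]^N$ of relative volume at least $e^{-L}$.*

*Then some $y\in(0,1)^N$ satisfies $A(y)\succ0$ and*

$$\operatorname{val}^\star(y)\ge1-\eta-\sqrt{\frac{17mL+M}{\rho N}},\qquad
\rho:=10^{-5}\,\frac{m^3\eta}{\log(1/m)}.$$

The proof is in Appendix A.2. Convexity alone could not give this conclusion, since the small cube is itself convex. We measure distance to the spectrahedron by a relative entropy with a log-determinant penalty. The curvature of this distance along one coordinate cannot change abruptly. As a result, replacing small uniform fluctuations by rare large ones does not increase its expectation.

## 5. Conclusion

Routing and advice can be learned with sequential heads and a convex loss, provided each head reads its frontier. The size of the composite table cannot be avoided. For greedy decoding it is the exact size of the query heads. For regular learners with any decoder it is, up to a logarithm, the number of parameters needed per input.

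These results have limits. They concern worst-case landscapes and do not predict the trajectory from a particular initialization. The valleys in Theorem 2 arise near ties and may have small excess risk. Theorem 6 requires smoothness, and its constant is too small to say anything about menus of a few dozen pairs. We do not determine whether its logarithm is necessary, or whether non-entrywise losses must also incur constant additive excess risk.

## Appendix A. Proofs

### A.1. Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2(a).** The scores will represent marginals of a distribution on $\Pi$. Let $f_t(z)$ be the value of $i_{B_t}$ determined by the summary $z$. Define a linear map $E$ by

$$(E\lambda)_t(z,b)=\sum_{i:\ i_{B_t}=f_t(z),\ i_t=b}\lambda(i),$$

and let $\mathcal P$ be the image of the probability simplex.

A clique with last vertex $t$ lies in $B_t\cup\{t\}$. Hence every $c\in\mathcal C_G$ is in the range of $E^\top$. Choose $v(c)$, linear in $c$, with $E^\top v(c)=c$. Set

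$$\Phi(s,c)=\langle v(c),s\rangle+\Lambda\operatorname{dist}_\infty(s,\mathcal P),\qquad
\Lambda=4+\max_{c\in\mathcal C_G}\|v(c)\|_1.$$

This loss is convex in $s$. It is affine in $c$, so we may replace $c$ by its conditional mean. If $E\lambda$ is a nearest point to $s$, at distance $r$, then

$$\Phi(s,c)\ge\langle\lambda,c\rangle+4r. \tag{3}$$

In particular, $\Phi\ge0$. Taking $s$ to be the image of a point mass shows that $\min_s\Phi(s,c)=\min_i c_i$.

Define $\hat\lambda(i)=\prod_t\lambda(i_t\mid i_{B_t})$, using uniform conditionals on null events. If $B_t\ne\emptyset$ and $u=\max B_t$, then $C_t\subseteq C_u$, and so $B_t\subseteq B_u\cup\{u\}$. By induction on $t$, the laws $\lambda$ and $\hat\lambda$ have the same marginal on $B_t$, and hence on $B_t\cup\{t\}$. Thus $\langle\hat\lambda,c\rangle=\langle\lambda,c\rangle$.

Let $i$ be the decoded action and put $p_t=\hat\lambda(i_{\le t})$, with $p_0=1$. Greedy decoding gives

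$$\lambda(i_{B_t},i_t)\ge\lambda(i_{B_t})/n_t-2r.$$

Since $\lambda(i_{B_t})=\hat\lambda(i_{B_t})\ge p_{t-1}$, it follows that $p_t\ge p_{t-1}/n_t-2r$. All $n_t\ge2$, so $p_T\ge1/n-4r$.

Let $R=c_i-\min_b c_b\in[0,1]$. By (3),

$$\Phi(s,c)-\min_b c_b\ge p_TR+4r\ge R/n.$$

Integrating over the input proves the bound. ∎

**Proof of Theorem 2(b).** We construct two tied actions such that switching between them requires two heads to change at once.

*The tie.* Extend the two histories to actions $i,i'$ that differ at every vertex of $C_t$ and agree at all other vertices after $t$. The set $D$ on which they differ is $C_t$ together with a nonempty subset of $B_t$. It is therefore connected. Define

$$\omega(b)=\sum_{v=1}^T\mathbf 1\{b_v\notin\{i_v,i'_v\}\}
+\sum_{uv\text{ edge of }G[D]}\mathbf 1\{(b_u,b_v)\notin\{(i_u,i_v),(i'_u,i'_v)\}\}.$$

By connectedness, $\omega$ vanishes exactly at $i$ and $i'$. After a common rescaling, the costs

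$$c^0(b)=2\omega(b)+\mathbf 1\{b_t\ne i_t\},\qquad
c^1(b)=2\omega(b)+\mathbf 1\{b_t\ne i'_t\}$$

belong to $\mathcal C_G$. Draw $c^1$ with probability $p$ and $c^0$ otherwise. The optimal set is $\{i\}$ for $p<1/2$, is $\{i,i'\}$ at $p=1/2$, and is $\{i'\}$ for $p>1/2$.

Let $L_p$ be the conditional risk of a consistent surrogate, and put $\ell=\inf L_{1/2}$. For some $\xi>0$, the open set $Z=\{L_{1/2}<\ell+\xi\}$ decodes into $\{i,i'\}$.

*Decoding is locally constant on $Z$.* Let $u<t$ be the first index where the actions differ. Both actions consult the same row of scores in head $u$. By assumption, they also consult the same row in head $t$. Within $Z$, either row alone therefore determines the decoded action.

Take $s,s'$ in an open coordinate box contained in $Z$. Form $s''$ from the head-$u$ scores of $s$ and all other scores of $s'$. It lies in the box. It decodes like $s$ because of head $u$, and like $s'$ because of head $t$. Thus $s$ and $s'$ decode alike.

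*The valley.* Nonnegativity gives

$$(1-2\zeta)L_{1/2}\le L_p\le(1+2\zeta)L_{1/2}\qquad\text{when }|p-1/2|\le\zeta.$$

For sufficiently small $\zeta>0$, two facts follow for all such $p$. First, $Z_p=\{L_p<\ell+\xi/2\}$ is contained in $Z$. Second, $Z_p$ contains every sufficiently accurate minimizer $s'$ of $L_{1/2+\zeta}$. Indeed, the limiting value of $L_p(s')$ is at most $(1+2\zeta)^2\ell/(1-2\zeta)$.

By consistency, we can choose $s'$ to decode to $i'$. Its entire component in $Z_p$ then decodes to $i'$. For $p\in[1/2-\zeta,1/2)$ this action is suboptimal. Consistency forces the infimum on that component to exceed $\inf L_p$, so the component is a spurious valley. ∎

**Proof of Corollary 3.** By part (b), $\sigma_t$ must be injective in the coordinates $B_t$ when the other coordinates are fixed. By part (a), reading $B_t$ suffices. This proves the characterization and the size formula. The last claim follows because treewidth equals the minimum, over all orders, of $\max_t|B_t|$ (see Bodlaender et al., 2012). ∎

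### A.2. Proof of Lemma 8

Let $\Omega=\{y\in(0,1)^N:A(y)\succ0\}$, which contains $S$. Write $\operatorname{kl}(p,q)$ for the relative entropy between Bernoulli laws. For $g\in(0,1)^N$, define

$$\Psi(g,y)=\sum_{l=1}^N\operatorname{kl}(g_l,y_l)-m\log\det A(y),\qquad
W(g)=\min_{y\in\Omega}\Psi(g,y).$$

Every term is nonnegative. As a function of $y$, $\Psi$ has a positive definite Hessian and diverges at the boundary of the bounded convex set $\Omega$. Its minimizer $y(g)$ is therefore unique, and is smooth by the implicit function theorem.

We first control the curvature of $W$, then compare two product distributions, and finally extract the table.

**Lemma 9** (Curvature along a coordinate). *Fix all but one coordinate of $g$ in $[m,1-\eta]$. Let $\varphi(t)$ be $W$ as a function of the remaining coordinate, and let $h=\varphi''$. For $t\in[m,1-\eta]$,*

$$0\le h\le\frac1{t(1-t)}, \tag{4}$$

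$$-\frac{3h}{t}-\frac{2h^{3/2}}{\sqrt m}\le h'\le\frac{3h}{1-t}+\frac{2h^{3/2}}{\sqrt m}. \tag{5}$$

**Proof.** Put $z(t)=(g(t),y(g(t)))$. Along this curve $\nabla_y\Psi=0$. Differentiating gives $D^2\Psi[\dot z,(0,v)]=0$ for every $v$. Since $\ddot z$ has no $g$-component,

$$h=D^2\Psi[\dot z,\dot z],\qquad h'=D^3\Psi[\dot z,\dot z,\dot z].$$

The function $\Psi$ is jointly convex, so $h\ge0$. The same orthogonality shows that $\dot z$ minimizes the Hessian form among directions with its $g$-component. Comparing with the direction whose $y$-component is zero proves (4).

The entropy part of $\Psi$ is a sum of $2N$ terms $p\log(p/q)$, each with $p\ge m$. In the direction $(\dot p,\dot q)$, put $u=\dot p/p$ and $v=\dot q/q$. The second directional derivative of term $r$ is $h_r=p(u-v)^2$. Its third is

$$-p(u-v)^2(u+2v)=-3uh_r+2(u-v)h_r.$$

The last summand has absolute value at most $2h_r^{3/2}/\sqrt m$. Moreover, $u=0$ in all but two terms, where it equals $1/t$ and $-1/(1-t)$.

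For the determinant part, put $Q=A^{-1/2}\dot AA^{-1/2}$. The second derivative is $h_0=m\operatorname{tr}Q^2$. The third is $-2m\operatorname{tr}Q^3$, of absolute value at most $2h_0^{3/2}/\sqrt m$.

Summing, and using $\sum_rh_r=h$ and $\sum_rh_r^{3/2}\le h^{3/2}$, proves (5). ∎

Let $U$ be uniform on $[m,3m]$. Let $V$ equal $1-\eta$ with probability $\rho$, and otherwise equal

$$v_0=2m-\frac{\rho(1-\eta-2m)}{1-\rho}.$$

Both variables have mean $2m$. Also $0\le2m-v_0\le2\rho\le m$.

**Lemma 10** (Replacement). *For every $\varphi$ as in Lemma 9, $\mathbb E\varphi(V)\le\mathbb E\varphi(U)$.*

**Proof.** Put $H=h(2m)$. By (4) and (5), $|h'|$ is bounded by a constant multiple of $h$. If $H=0$, Grönwall's inequality makes $\varphi$ affine and the claim follows. Otherwise $h$ is positive throughout.

Since the means agree, we may replace $\varphi$ by

$$r(t)=\int_{2m}^t(t-s)h(s)\,ds.$$

On $[m,3m]$ we have $h\le2/m$, and hence $|h'|\le6h/m$. Therefore $e^{-6}H\le h\le e^6H$ there. It follows that

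$$\mathbb E\,r(U)\ge\frac{e^{-6}m^2H}{6},\qquad r(v_0)\le2e^6\rho^2H. \tag{6}$$

We claim that

$$r(1-\eta)\le\frac{16H\log(1/m)}{m\eta}. \tag{7}$$

If $H>m\eta/16$, then (4) gives $r(1-\eta)\le\operatorname{kl}(1-\eta,2m)\le\log(1/m)$, which proves (7).

If $H\le m\eta/16$, put $k(t)=(1-t)^3h(t)$. The upper bound in (5) gives

$$(k^{-1/2})'\ge-m^{-1/2}(1-t)^{-3/2}.$$

Thus, on $[2m,1-\eta]$,

$$k^{-1/2}\ge H^{-1/2}-2(m\eta)^{-1/2}\ge\tfrac12H^{-1/2}.$$

Hence $h(t)\le4H(1-t)^{-3}$ and $r(1-\eta)\le4H/\eta$. This also proves (7).

Combining (6), (7) and the definition of $\rho$ gives

$$\mathbb E\,r(V)\le\big(16\cdot10^{-5}+2e^6\cdot10^{-10}\big)m^2H
\le\frac{e^{-6}m^2H}{6}\le\mathbb E\,r(U).\qquad∎$$

**Completion of the proof of Lemma 8.** Let $\mathbf U$ and $\mathbf V$ have $N$ independent coordinates distributed as $U$ and $V$, respectively. Applying Lemma 10 one coordinate at a time gives

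$$\mathbb EW(\mathbf V)\le\mathbb EW(\mathbf U).$$

We use the following form of Talagrand's convex distance inequality (Talagrand, 1995, Section 4.1). If $\mathbf Z$ has independent coordinates in intervals of length $b$ and $S$ is closed and convex, then

$$\mathbb E\exp\!\big(\operatorname{dist}(\mathbf Z,S)^2/(4b^2)\big)\le1/\Pr(\mathbf Z\in S).$$

With $b=2m$, Jensen's inequality yields $\mathbb E\operatorname{dist}(\mathbf U,S)^2\le16m^2L$.

For $q\in[m,3m]$,

$$\operatorname{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{2(p-q)^2}{m}.$$

Evaluating $\Psi(\mathbf U,\cdot)$ at the nearest point of $S$ therefore gives $\mathbb EW(\mathbf U)\le33mL$.

Put $\mathbf Y=y(\mathbf V)\in\Omega$. By Pinsker's inequality,

$$\mathbb E\|\mathbf V-\mathbf Y\|^2\le\tfrac12\mathbb EW(\mathbf V)\le17mL.$$

For each input $x$, let $Z_x$ count the entries of $\mathbf V_x$ equal to $1-\eta$, and put $\Delta_x=(1-\eta-\max_i\mathbf Y_{x,i})_+$. Then

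$$(Z_x+1)\Delta_x^2\le\|\mathbf V_x-\mathbf Y_x\|^2+1.$$

Since $Z_x$ is binomial with parameters $(n,\rho)$,

$$\mathbb E\frac1{Z_x+1}=\frac{1-(1-\rho)^{n+1}}{(n+1)\rho}\le\frac1{n\rho}.$$

By Cauchy–Schwarz,

$$\mathbb E\Big[\frac1M\sum_x\Delta_x\Big]\le\sqrt{\frac1{n\rho}\cdot\frac{17mL+M}{M}}.$$

Some realization of $\mathbf Y$ satisfies this bound, and it is the required table. ∎

### A.3. Proof of Theorem 6

Set $m=\alpha/5$ and $R=4/\delta$. The assumptions give $\kappa\ge4$, $R\le4\kappa$ and $m\ge1/(5\kappa)\ge\kappa^{-3}$. Both parts follow from one lemma.

**Lemma 11** (Transfer of stationarity). *Assume (1). Let $\mu\in[0,1]$ and $\tau\in[\kappa^{-6},1]$, and let $\Theta$ be a subset of the ball of radius $R$. Suppose that, for at least half of the tables $g\in[m,3m]^N$, some $\theta\in\Theta$ satisfies*

$$\|\nabla F(\theta;g)\|\le\tau/2,\qquad \nabla^2F(\theta;g)\succeq(\mu-\tau/2)I.$$

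*Then there are $z\in\Theta$ and $y\in(0,1)^N$ such that*

$$\begin{gathered}
\|\nabla F(z;y)\|<\tau,\qquad \nabla^2F(z;y)\succ(\mu-\tau)I,\\
\operatorname{val}(z;y)<4m,\qquad \operatorname{val}^\star(y)>1-\eta.
\end{gathered} \tag{8}$$

**Proof.** Take a maximal $\tau/(4\kappa)$-separated subset of $\Theta$. By comparison of volumes, it has at most $(1+8R\kappa/\tau)^P\le\kappa^{11P}$ points. For each such point $z$, let $S_z$ consist of the tables $g\in[m,3m]^N$ satisfying

$$\|\nabla F(z;g)\|\le3\tau/4,\qquad \nabla^2F(z;g)\succeq(\mu-3\tau/4)I.$$

These sets are closed and convex because $F$ is affine in the table. By regularity, they cover at least half of the cube. Fix $z$ for which $S_z$ has relative volume at least $\kappa^{-11P}/2$.

Let $A(y)$ be block diagonal, with blocks

$$\frac1{2\kappa}\begin{pmatrix}\tau&\nabla F(z;y)^\top\\ \nabla F(z;y)&\tau I\end{pmatrix},\qquad
\frac{\nabla^2F(z;y)-(\mu-\tau)I}{2\kappa},\qquad
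4m-\operatorname{val}(z;y).$$

This map is affine, and $A(y)\preceq I$ on $[0,1]^N$. The condition $A(y)\succ0$ is equivalent to the first three inequalities in (8).

On $S_z$, the $2P+1$ eigenvalues of the first two blocks are at least $\tau/(8\kappa)\ge\kappa^{-9}$. The last block is at least $m\ge\kappa^{-3}$. Hence $\det A\ge\kappa^{-30P}$ there.

Apply Lemma 8 with $L=30P\log\kappa$ and with $\eta/2$ in place of $\eta$. We have

$$17mL+M\le102\,\alpha\,(P\log\kappa+M/\alpha),\qquad
\rho\ge c_1\frac{\alpha^3\eta}{\log(1/\alpha)}$$

for an absolute constant $c_1>0$. By (1), the square root in Lemma 8 is at most $\eta\sqrt{102c_0/c_1}$. Choosing $c_0<c_1/408$ makes it smaller than $\eta/2$, which proves the last inequality in (8). ∎

**Proof of part (i).** For each table $g$, minimize

$$F(\theta;g)+\delta^2\|\theta\|^2/16$$

over $\mathbb R^P$. Since $F\ge0$ and $F(0;g)\le1$, a minimizer exists and has norm at most $R$. Its optimality conditions give

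$$\|\nabla F\|\le\delta^2R/8=\delta/2,\qquad \nabla^2F\succeq-(\delta^2/8)I.$$

Apply Lemma 11 to these minimizers, with $\mu=0$ and $\tau=\delta$. ∎

**Proof of part (ii).** Apply Lemma 11 to the sharp minimizers, with $\mu=1/\kappa$ and $\tau=\kappa^{-6}$. The inequalities (8) are strict, so they hold with the same $z$ on an open set of tables. Fix any $y$ in that set.

Put $r=5\kappa\tau\le1/\kappa$. On the ball of radius $r$ about $z$,

$$\nabla^2F(\cdot;y)\succeq(1/\kappa-\tau-\kappa r)I\succeq I/(2\kappa).$$

On the boundary of this ball,

$$F(\cdot;y)-F(z;y)\ge-\tau r+\frac{r^2}{4\kappa}>0.$$

The ball therefore contains an interior local minimizer $\theta$ with the required Hessian.

The point $z$ is sharp for some table, and the stability condition on its policy does not depend on that table. Hence

$$\operatorname{val}(\theta;y)\le\operatorname{val}(z;y)+\kappa r<4m+5\kappa^{-4}\le5m=\alpha.\qquad∎$$

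### A.4. Proof of Corollary 7

Replacing $\kappa$ by $\max\{\kappa,1/\alpha\}$ preserves regularity and multiplies $\log\kappa$ by at most $2\log(1/\alpha)$. Both $P\log\kappa/N$ and $M/N$ tend to zero. Thus (1) holds for a sequence $\alpha=\eta$ tending to zero sufficiently slowly. Theorem 6(i), with the distributions of Section 4.3, gives both lower bounds.

For the converse, use

$$\Phi_\theta(x,c)=\frac1n\sum_i\big(\theta_{x,i}-(1-c_i)\big)^2,$$

and decode by $\arg\max_i\theta_{x,i}$. This learner is convex, entrywise and $(\delta,10/\delta)$-regular.

Let $g_{x,i}=\mathbb E[1-c_i\mid x]$. The gradient of the risk is $2(\theta-g)/N$. At a $\delta$-stationary point, $\|\theta-g\|_\infty\le N\delta/2$, so the excess risk is at most $N\delta$. Taking $\delta=N^{-3}$ completes the proof. ∎
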